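# Exchangeable sequences whose values do not help to predict new species

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regard the distinct values of an exchangeable sequence in a standard Borel space as tags of species, and assume that every finite pattern of ties has positive probability. Suppose that, for all $n$ and $m$, the expected number of new species in $m$ further terms, given the first $n$ terms, depends only on their pattern of ties. Then either the tags are independent of the partition into species, or the partition is of Gibbs type and each tag is drawn from a stationary measure-valued process evaluated at the logarithm of the frequency of its species. When this process is not constant, the probabilities of repeating the old species depend on the tags, although their sum does not. As a consequence we find all exchangeable sequences which share the discovery probabilities $\theta/(n+\theta)$ of the Blackwell–MacQueen urn.

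*Keywords:* Exchangeable sequence; Prediction rule; Unseen species; Gibbs partition; Stationary process

## 1. Introduction

In the urn scheme of Blackwell and MacQueen (1973) with a diffuse base measure, term $n+1$ is a new value with probability $\theta/(n+\theta)$, whatever the first $n$ terms may be. This paper asks which other exchangeable sequences produce new values at a rate that ignores the values already seen.

Let $(X_n)$ be an exchangeable sequence in a standard Borel space $S$. Let $\Pi$ be the partition of the positive integers defined by its ties, $\Pi_n$ the restriction of $\Pi$ to $\{1,\dots,n\}$, and $K_n$ the number of classes of $\Pi_n$. The classes, or *species*, are listed in order of appearance. The $j$th has a value $\tilde X_j$, called its *tag*, and a limiting frequency $\tilde P_j$. The prediction rule can always be written as

$$\mathbb P(X_{n+1}\in\cdot\mid X_1,\dots,X_n)=\sum_{j=1}^{K_n}p_{j,n}1(\tilde X_j\in\cdot)+q_n\nu_n(\cdot),\tag{1}$$

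where $p_{j,n}$, $q_n$ and $\nu_n$ are functions of $X_1,\dots,X_n$, and the probability measure $\nu_n$ gives no mass to the observed tags.

Call a function of $X_1,\dots,X_n$ *tag-free* if it is almost surely a function of $\Pi_n$. Hansen and Pitman (2000) proved that if $\nu_n$ is one fixed diffuse measure $\nu$ for all $n\ge0$, then $q_n$ and the $p_{j,n}$ are tag-free. The sequence is then a *species sampling sequence* in the sense of Pitman (1996): its tags are i.i.d. $(\nu)$ and independent of $\Pi$.

Their conclusion has two parts: the tags are of no use in predicting discoveries, and they are of no use in predicting repetitions. With no assumption on $\nu_n$, does the first part imply the second? We measure discoveries by

$$U_{n,m}:=\mathbb E(K_{n+m}-K_n\mid X_1,\dots,X_n),\tag{2}$$

the Bayes estimate in the unseen species problem (Good and Toulmin, 1956; Lijoi et al., 2007). Thus $U_{n,1}=q_n$.

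For a finite sequence $\mathbf n=(n_1,\dots,n_k)$ of positive integers with sum $n$, let $p(\mathbf n)$ be the probability that $\Pi_n$ equals a given partition with class sizes $\mathbf n$. This is the exchangeable partition probability function (EPPF). Call it *positive* if $p(\mathbf n)>0$ for every $\mathbf n$. This holds, for instance, if the directing measure of $(X_n)$ has infinitely many atoms with positive probability.

Following Gnedin and Pitman (2006), $\Pi$ is *Gibbs of type* $\alpha\in(-\infty,1)$ if

$$p(\mathbf n)=V_{n,k}\prod_{j=1}^k[1-\alpha]_{n_j-1}\tag{3}$$

for some constants $V_{n,k}$, where $[x]_r=x(x+1)\cdots(x+r-1)$. It is of type $-\infty$ if $p(\mathbf n)=V_{n,k}$. The two-parameter partitions, with $0\le\alpha<1$ and $\theta>-\alpha$, have $V_{n,k}=\prod_{l=1}^{k-1}(\theta+l\alpha)/[1+\theta]_{n-1}$. The case $\alpha=0$ is the Ewens partition, which the Blackwell–MacQueen urn generates.

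A *tag process* is a jointly measurable, strictly stationary process $G=(G_t,\ t\in\mathbb R)$ of probability measures on $S$ such that, for almost every $t$, the measures $G_0$ and $G_t$ almost surely have no common atom. It is *constant* if $G_t=G_0$ almost surely for each $t$. Given $\alpha\in(-\infty,1)$, put

$$g_a(t):=\frac{\exp\{(a-\alpha)t-e^t\}}{\Gamma(a-\alpha)},\qquad G^{(a)}:=\int G_t\,g_a(t)\,dt\qquad(a=1,2,\dots).\tag{4}$$

So $g_a$ is the density of the logarithm of a gamma$(a-\alpha)$ variable.

Let $\Pi$ be Gibbs of type $\alpha$ and independent of $G$. Given $(\Pi,G)$, draw the $\tilde X_j$ independently, with

$$\tilde X_j\sim G_{\log\tilde P_j},$$

using $G^{(1)}$ instead if $\tilde P_j=0$. Set $X_n=\tilde X_j$ for $n$ in the $j$th class. We call this sequence *$\Pi$ tagged by $G$*. Our main result, proved in Section 3, is the following.

**Theorem 1.** *Let $(X_n)$ be exchangeable with a positive EPPF. Then $U_{n,m}$ is tag-free for all $n,m\ge1$ if and only if $(X_n)$ has the law of a sequence of one of two kinds.*

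(a) *There is a random diffuse probability measure $H$, independent of $\Pi$, such that given $(\Pi,H)$ the tags are i.i.d. $(H)$.*

(b) *The sequence is a Gibbs partition of some type $\alpha\in(-\infty,1)$ tagged by a non-constant tag process.*

*In case* (a) *every $p_{j,n}$ is tag-free. In case* (b) *$p_{1,3}$ is not.*

So among partitions with positive EPPF, the answer to the question is yes except for the Gibbs partitions of finite type. Sequences of kind (a) are mixtures of species sampling sequences, as studied by Bassetti and Ladelli (2021).

To describe those of kind (b), let $L_{\mathbf n}$ denote the conditional law of $(\tilde X_1,\dots,\tilde X_k)$ given that $\Pi_n$ is a particular partition with class sizes $\mathbf n$. For any exchangeable sequence this law depends only on $\mathbf n$, and permuting $\mathbf n$ permutes its coordinates.

**Theorem 2.** *Let $\Pi$ be Gibbs of type $\alpha\in(-\infty,1)$ with a positive EPPF, and let $G$ be a tag process. Then $\Pi$ tagged by $G$ is an exchangeable sequence with partition $\Pi$, and*

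$$L_{\mathbf n}=\mathbb E\big[G^{(n_1)}\otimes\cdots\otimes G^{(n_k)}\big].\tag{5}$$

*Its directing measure is*

$$F=\sum_j\tilde P_j1(\tilde X_j\in\cdot)+\Big(1-\sum_j\tilde P_j\Big)G^{(1)}.\tag{6}$$

*The law of the sequence determines the finite-dimensional distributions of $G$.*

The closest earlier work concerns sufficientness postulates; see Zabell (1997) and Bacallado et al. (2017). In particular, De Blasi et al. (2015, Proposition 1) classify discrete species sampling models by the form of $q_n$. It depends only on $n$ for the Dirichlet process alone, and only on $(n,K_n)$ for the Gibbs-type priors alone. That classification assumes from the start that the tags are i.i.d. and independent of the frequencies. The next theorem removes this assumption.

**Theorem 3.** *Let $(X_n)$ be exchangeable.*

(i) *Suppose the EPPF is positive. Then $q_n$ is almost surely a function of $(n,K_n)$ for all $n$ if and only if, in law, either $(X_n)$ is a Gibbs partition of finite type tagged by a tag process, or $\Pi$ is Gibbs of type $-\infty$ and $(X_n)$ is of kind* (a).

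(ii) *Every $q_n$ is almost surely constant, with $0<q_1<1$, if and only if, in law, $(X_n)$ is an Ewens partition with some parameter $\theta>0$ tagged by a tag process. In that case $q_n=\theta/(n+\theta)$.*

A condition on two terms is enough to recover the classical models.

**Corollary 4.** *Let $(X_n)$ be exchangeable with a positive EPPF and with all $U_{n,m}$ tag-free. Then it is a species sampling sequence if and only if $X_1$ and $X_2$ are conditionally independent given $X_1\ne X_2$.*

*In particular, let an exchangeable sequence have $q_n=\theta/(n+\theta)$ for all $n$, where $\theta>0$. If it obeys the Blackwell–MacQueen rule with a diffuse base measure at $n=1$, then it does so at every $n$.*

Positivity cannot simply be omitted from Theorem 1, as Example 2 shows. We do not know whether, for partitions that are not Gibbs, it would suffice in that theorem to assume that $U_{n,1}$ is tag-free for all $n$.

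**Example 1.** *An explicit prediction rule.* Let $S$ be the circle $\mathbb R/2\pi\mathbb Z$, let $\Phi$ be uniform on $S$, fix $\omega\ne0$, and put

$$G_t(dy)=\{1+\cos(y-\omega t-\Phi)\}\,dy/2\pi.$$

Write $\gamma_a=\Gamma(a-\alpha+i\omega)/\Gamma(a-\alpha)$. By (5), the density of $L_{\mathbf n}$ relative to the uniform law is

$$\ell_{\mathbf n}(\mathbf y)=\frac1{2\pi}\int_0^{2\pi}\prod_{j=1}^k\Big(1+\operatorname{Re}\big[\gamma_{n_j}e^{i(\varphi-y_j)}\big]\Big)\,d\varphi .$$

Take the two-parameter partition, and let $\mathbf n^{j+}$ be $\mathbf n$ with $n_j$ increased by one. After observing tags $\mathbf y$ with counts $\mathbf n$, rule (1) has

$$p_{j,n}=\frac{n_j-\alpha}{n+\theta}\,\frac{\ell_{\mathbf n^{j+}}(\mathbf y)}{\ell_{\mathbf n}(\mathbf y)},\qquad q_n=\frac{\theta+k\alpha}{n+\theta},\qquad \nu_n(dz)=\frac{\ell_{\mathbf n,1}(\mathbf y,z)}{\ell_{\mathbf n}(\mathbf y)}\,\frac{dz}{2\pi}.$$

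For instance, when $X_1\neq X_2$ the weights $p_{1,2}$ and $p_{2,2}$ are

$$\frac1{2+\theta}\left(1-\alpha\pm\frac{\omega|\gamma_1|^2\sin(X_1-X_2)}{2+|\gamma_1|^2\cos(X_1-X_2)}\right).$$

**Example 2.** *Weights that ignore the counts.* Let $S=\mathbb R^2/\mathbb Z^2$, let $\Phi$ be uniform on $S$, and let $G_t$ be the point mass at $\Phi+t(1,\sqrt2)$. Then $\tilde X_i-\tilde X_j$ determines $\tilde P_i/\tilde P_j$. Since $p_{j,n}=\mathbb E(\tilde P_j\mid X_1,\dots,X_n)$, the Ewens partition gives

$$q_n=\frac{\theta}{n+\theta},\qquad p_{j,n}=\frac n{n+\theta}\cdot\frac{\tilde P_j}{\tilde P_1+\cdots+\tilde P_{K_n}}.$$

These weights are functions of $n$ and the tags alone.

Now give the same tags $\Phi+(\log\tilde P_j)(1,\sqrt2)$ to a population of just two species, with frequencies $1/3$ and $2/3$. The first tag is independent of $\Pi$, and after the second there is nothing left to discover. So all $U_{n,m}$ are tag-free. But $p_{1,2}$ is not tag-free and $\Pi$ is not Gibbs, so the conclusion of Theorem 1 fails for this non-positive EPPF.

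## 2. Proof of Theorem 2

We begin with two facts that are used several times.

**Lemma 5.** (i) *If $\phi$ is bounded and measurable on $\mathbb R^k$, and $\int\phi(\mathbf t)\prod_jg_{n_j}(t_j)\,d\mathbf t=0$ for all $\mathbf n$ of length $k$, then $\phi=0$ almost everywhere.*

(ii) *For a tag process $G$ and measurable $B\subseteq S$, the map $t\mapsto G_t(B)$ is continuous in $L^2(\mathbb P)$.*

**Proof.** (i) Substitute $x_j=e^{t_j}$. The signed measure $\phi(\log\mathbf x)\prod_jx_j^{-\alpha}e^{-x_j}\,d\mathbf x$ has a Laplace transform analytic near the origin, and all its moments vanish. So it is zero.

(ii) By stationarity,

$$\mathbb E\big(G_h(B)-G_0(B)\big)^2=\mathbb E\int_0^1\big(G_{t+h}(B)-G_t(B)\big)^2dt.$$

This tends to zero with $h$, by continuity of translation in $L^2$ and bounded convergence. $\square$

To prove (5), condition on a value of $\Pi_n$ with class sizes $\mathbf n=(n_1,\dots,n_k)$, and let $A$ be the union of the first $k$ classes of $\Pi$. At a later stage with $n'$ elements and $k'$ classes, (3) shows that the next element joins a given class of size $r$ with probability $(r-\alpha)V_{n'+1,k'}/V_{n',k'}$. The probability that it joins $A$ therefore depends on the sizes of the first $k$ classes only through their sum.

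It follows that $\Pi$ can be generated in two steps. First generate $A$ and the partition of its complement. Then allocate the elements of $A$ beyond $n$ to the $k$ classes by an independent Pólya urn with initial weights $n_j-\alpha$.

By Kingman's representation (Kingman, 1978; Aldous, 1985), each class is almost surely either a singleton or of positive frequency, and the singletons have total frequency $1-\sum_j\tilde P_j$.

Given that $A$ is infinite, all $k$ classes are infinite, and $(\tilde P_1,\dots,\tilde P_k)$ divided by its sum is Dirichlet$(n_1-\alpha,\dots,n_k-\alpha)$. (For the two-parameter model this is in Pitman (1996).) So the differences of the $\log\tilde P_j$ are jointly distributed as those of independent variables with densities $g_{n_j}$. By stationarity, $\mathbb E[G_{t_1}\otimes\cdots\otimes G_{t_k}]$ depends only on the differences of the $t_j$. Hence the tags have law (5).

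If $A$ is finite, all $k$ classes are singletons. Then $\mathbf n=(1,\dots,1)$, and the convention for zero frequencies again gives (5).

The condition on common atoms implies that $\mathbb E[G^{(a)}\otimes G^{(b)}]$ gives no mass to the diagonal. So the tags are distinct, and the sequence has partition $\Pi$. The symmetry of $p$ and of (5) gives exchangeability. The law of large numbers, applied given $(\Pi,G)$ to the tags of the singletons, gives (6).

Finally, the law of the sequence determines $\alpha$ and the $L_{\mathbf n}$. By Lemma 5(i) it determines $\mathbb E\prod_jG_{t_j}(B_j)$ for almost all $\mathbf t$, and by Lemma 5(ii) for all $\mathbf t$. These are all the mixed moments of the bounded variables $G_t(B)$, so they determine the finite-dimensional distributions of $G$. $\square$

## 3. Proof of Theorem 1

In this section $(X_n)$ is exchangeable with a positive EPPF. We write $(\mathbf n,a)$ for $\mathbf n$ with a part $a$ appended. Splitting according to the class of $n+1$ gives

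$$p(\mathbf n)L_{\mathbf n}=\sum_{j=1}^kp(\mathbf n^{j+})L_{\mathbf n^{j+}}+p(\mathbf n,1)L_{\mathbf n,1}(\cdot\times S).\tag{7}$$

Taking total masses gives the usual addition rule for $p$.

On the event that $\Pi_n$ is a given partition with class sizes $\mathbf n$, the weight $p_{j,n}$, as a function of the tags, is the density of $p(\mathbf n^{j+})L_{\mathbf n^{j+}}$ with respect to $p(\mathbf n)L_{\mathbf n}$. So

$$p_{j,n}\text{ is a.s. constant on this event}\iff L_{\mathbf n^{j+}}=L_{\mathbf n}.\tag{8}$$

There is a similar criterion for discoveries.

**Lemma 6.** *All $U_{n,m}$ are tag-free if and only if*

$$L_{\mathbf n,a}(\cdot\times S)=L_{\mathbf n}\qquad\text{for all }\mathbf n\text{ and all }a\ge1.\tag{9}$$

**Proof.** Let $v_{n,a}$ be the conditional probability, given $X_1,\dots,X_n$, that $X_{n+1},\dots,X_{n+a}$ all belong to one species not yet seen. Count each new species by summing $(-1)^{\#I-1}$ over the non-empty sets $I$ of its indices in $\{n+1,\dots,n+m\}$. Exchangeability then gives

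$$U_{n,m}=\sum_{a=1}^m(-1)^{a-1}\binom ma v_{n,a}.$$

This system is triangular, so all $U_{n,m}$ are tag-free exactly when all $v_{n,a}$ are. On the event considered in (8), $v_{n,a}$ is the density of $p(\mathbf n,a)L_{\mathbf n,a}(\cdot\times S)$ with respect to $p(\mathbf n)L_{\mathbf n}$. It is constant exactly when the identity in (9) holds. $\square$

Under (9), formula (7) becomes

$$\sum_{j=1}^kp(\mathbf n^{j+})\big(L_{\mathbf n^{j+}}-L_{\mathbf n}\big)=0.\tag{10}$$

We shall use this to control the odds between two classes of sizes $a$ and $b$,

$$\rho(a,b;\mathbf c):=\frac{p(a+1,b,\mathbf c)}{p(a,b+1,\mathbf c)},$$

where the possibly empty sequence $\mathbf c$ lists the sizes of the other classes. The next lemma shows that adjacent sizes suffice. The appearance of an arithmetic progression in its proof is as in Gnedin and Pitman (2006, Lemma 2).

**Lemma 7.** *If $\rho(a+1,a;\mathbf c)$ does not depend on $\mathbf c$ for any $a\geq 1$, then $\Pi$ is Gibbs of some type $\alpha\in[-\infty,1)$.*

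**Proof.** Suppose $\rho(a,b;\mathbf c)$ and $\rho(a,b+1;\mathbf c)$ are free of $\mathbf c$. Apply the addition rule to both sides of

$$p(a+1,b,\mathbf c)=\rho(a,b)\,p(a,b+1,\mathbf c).$$

The terms in which $\mathbf c$ is incremented or extended cancel. Dividing the remaining terms by $p(a+1,b+1,\mathbf c)$ gives

$$\rho(a+1,b;\mathbf c)+1=\rho(a,b)\Big(1+\frac1{\rho(a,b+1)}\Big).\tag{11}$$

So $\rho(a+1,b;\mathbf c)$ is free of $\mathbf c$ too. Since $\rho(a,a;\mathbf c)=1$ and $\rho(b,a;\mathbf c)=1/\rho(a,b;\mathbf c)$, induction on $a-b$ shows that all the odds are free of $\mathbf c$. Hence (11) holds for all $a$ and $b$.

Put $w_a=\rho(a,1)$. Comparing $p(a+1,b,1)$ and $p(a,b+1,1)$ with $p(a,b,2)$ shows that $\rho(a,b)=w_a/w_b$. Now (11) reads

$$w_{a+1}-w_a=w_{b+1}-w_b.$$

Being positive, $w_a$ is either constant or proportional to $a-\alpha$ for some $\alpha<1$. Finally, $p(\mathbf n)/\prod_j(w_1\cdots w_{n_j-1})$ is unchanged when two parts $(a+1,b)$ are replaced by $(a,b+1)$. So it depends only on $n$ and $k$. $\square$

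**Lemma 8.** *Assume* (9). *There are random probability measures $H_1,H_2,\dots$ on $S$ such that*

$$L_{\mathbf n}=\mathbb E[H_{n_1}\otimes\cdots\otimes H_{n_k}]\qquad\text{for all }\mathbf n.\tag{12}$$

*For any such measures the following hold.*

(i) *If $H_2=H_1$ a.s., then $H_a=H_1$ a.s. for every $a$.*

(ii) *Otherwise $\Pi$ is Gibbs of finite type.*

**Proof.** By (9), symmetry and Kolmogorov's theorem, there is an array $(Y_{a,i})_{a,i\ge1}$ in which any $k$ distinct entries $Y_{n_1,i_1},\dots,Y_{n_k,i_k}$ have law $L_{\mathbf n}$. Its columns form an exchangeable sequence in $S^{\mathbb N}$. Let $H_a$ be the $a$th marginal of their directing measure. Taking $i_j=j$ gives (12).

Now let $(H_a)$ be any family satisfying (12). Fix a measurable $B\subseteq S$ and put

$$Z_a=H_a(B),\qquad D_a=Z_{a+1}-Z_a,\qquad u(a,b)=\mathbb E D_aZ_b.$$

Evaluate (10) for $\mathbf n=(a,b,\mathbf c)$ on $B\times B\times S\times\cdots\times S$. The terms with $j\ge3$ vanish, leaving

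$$\rho(a,b;\mathbf c)\,u(a,b)+u(b,a)=0.\tag{13}$$

Hence $u(a,b)=0$ if and only if $u(b,a)=0$. Also $u(a,a)=0$, so

$$u(a,a+1)=\mathbb ED_a^2.\tag{14}$$

We claim that if one $D_a$ vanishes almost surely, then all do. Suppose $D_a=0$. Then $u(a,b)=0$, and hence $u(b,a)=0$, for all $b$. If $a\ge2$, taking $b=a-1$ gives $D_{a-1}=0$ by (14). Since $Z_{a+1}=Z_a$, we also have $u(b,a+1)=0$, and hence $u(a+1,b)=0$, for all $b$. Taking $b=a+2$ gives $D_{a+1}=0$. This proves the claim. Applying it to the sets of a countable generating algebra proves (i).

In case (ii), choose $B$ with $\mathbb ED_1^2>0$. By the claim and (14), $u(a,a+1)>0$ for every $a$. So (13) gives

$$\rho(a+1,a;\mathbf c)=-\frac{u(a,a+1)}{u(a+1,a)},$$

which is free of $\mathbf c$. By Lemma 7, $\Pi$ is Gibbs.

Suppose its type were $-\infty$. Then $\rho\equiv1$, and (13) says that the bounded function $h(a,b)=\mathbb EZ_aZ_b$ satisfies

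$$h(a,b)=\tfrac12h(a+1,b)+\tfrac12h(a,b+1).$$

Iterate this $r$ times, starting from $(a+1,b)$ and from $(a,b+1)$. The total variation distance between the binomial$(r,\frac12)$ law and its shift by one tends to zero, so $h(a+1,b)=h(a,b+1)$. Both then equal $h(a,b)$, and $h$ is constant. This gives $\mathbb ED_1^2=0$, a contradiction. $\square$

It remains to find the stationary process. The first step below is the representation of harmonic functions for Pólya's urn, which goes back to Blackwell and Kendall (1964).

**Lemma 9.** *If* (9) *holds and $\Pi$ is Gibbs of finite type $\alpha$, then* (5) *holds for some tag process $G$.*

**Proof.** By (3) and (10),

$$L_{\mathbf n}=\sum_{j=1}^k\frac{n_j-\alpha}{n-k\alpha}\,L_{\mathbf n^{j+}}.\tag{15}$$

Fix $k$, and let $J=(J_1,J_2,\dots)$ be the draws from a Pólya urn with $k$ colours, each of initial weight $1-\alpha$. By (15) and Kolmogorov's theorem, we can adjoin a variable $Y\in S^k$ whose law given $J_1,\dots,J_r$ is $L_{\mathbf n}$, where $n_j-1$ is the number of these draws that have colour $j$.

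The law of $(Y,J)$ is invariant under finite permutations of the draws. Let $R$ be the vector of limiting colour frequencies. De Finetti's theorem, applied given $Y$, shows that the draws are i.i.d. $(R)$ given $(Y,R)$. So $Y$ and $J$ are conditionally independent given $R$. Given $J_1,\dots,J_r$, the law of $R$ is Dirichlet$(n_1-\alpha,\dots,n_k-\alpha)$.

For $\mathbf t\in\mathbb R^k$, let $\Lambda_k(\mathbf t,\cdot)$ be a regular conditional law of $Y$ given $R$, evaluated at $(e^{t_1},\dots,e^{t_k})/\sum_je^{t_j}$. Writing a Dirichlet vector in terms of independent gamma variables, we obtain

$$L_{\mathbf n}=\int\Lambda_k(\mathbf t,\cdot)\prod_{j=1}^kg_{n_j}(t_j)\,d\mathbf t.\tag{16}$$

By construction, $\Lambda_k$ is unchanged when one constant is added to all the $t_j$.

Apply Lemma 5(i) to (16), using sets from a countable generating algebra. The symmetry of the $L_{\mathbf n}$ shows that, almost everywhere, permuting $\mathbf t$ permutes the coordinates of $\Lambda_k(\mathbf t,\cdot)$. Likewise (9) gives

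$$\Lambda_{k+1}\big((\mathbf t,s),\cdot\times S\big)=\Lambda_k(\mathbf t,\cdot)\qquad\text{for almost all }(\mathbf t,s).$$

So the measures $\Lambda_k(\mathbf t,d\mathbf y)\prod_jg_1(t_j)\,d\mathbf t$ are the finite-dimensional laws of an exchangeable sequence in $\mathbb R\times S$. The first coordinates are i.i.d. with density $g_1$. The directing measure can therefore be disintegrated as $g_1(t)\,dt\,G'_t(dy)$, with $G'$ jointly measurable. Then

$$\Lambda_k(\mathbf t,\cdot)=\mathbb E[G'_{t_1}\otimes\cdots\otimes G'_{t_k}]\qquad\text{for almost all }\mathbf t.\tag{17}$$

Consider the random measure $\xi(dt,dy)=dt\,G'_t(dy)$. For bounded intervals $I_j$ and measurable $B_j\subseteq S$,

$$\mathbb E\prod_{j=1}^k\xi(I_j\times B_j)=\int_{I_1\times\cdots\times I_k}\Lambda_k(\mathbf t,B_1\times\cdots\times B_k)\,d\mathbf t .$$

These moments are unchanged by a common translation of the $I_j$. The variables $\xi(I\times B)$ are bounded, so the law of $\xi$ is translation invariant.

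Identify $S$ with a Borel subset of $[0,1]$. Define $G_t$ as the weak limit of $r\,\xi([t,t+1/r]\times\cdot)$ as the integer $r$ tends to infinity, if this limit exists and is carried by $S$. Otherwise let $G_t$ be a fixed probability measure on $S$.

The process $G$ is jointly measurable. It is stationary because $G_t$ is a fixed measurable function of the translate of $\xi$ by $t$. By Lebesgue's differentiation theorem, $G_t=G'_t$ for almost every $t$. So (16) and (17) give (5).

Finally, $L_{1,1}$ gives no mass to the diagonal $\Delta$ of $S^2$. By (5) and stationarity, $\mathbb E(G_0\otimes G_t)(\Delta)=0$ for almost every $t$. Thus $G$ is a tag process. $\square$

**Proof of Theorem 1.** The law of $(X_n)$ is determined by $p$ and the $L_{\mathbf n}$. Suppose all $U_{n,m}$ are tag-free, so that (9) holds.

In case (i) of Lemma 8, $L_{\mathbf n}=\mathbb EH_1^{\otimes k}$. The measure $H_1$ is diffuse because $L_{1,1}(\Delta)=0$, so (a) holds. In case (ii), Lemma 9 and Theorem 2 identify $(X_n)$ in law with a Gibbs partition of finite type tagged by some $G$. This is (b), unless $G$ is constant, when it is (a).

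Conversely, $L_{\mathbf n}=\mathbb EH^{\otimes k}$ in case (a), and (5) holds in case (b). Both formulae imply (9), so all $U_{n,m}$ are tag-free. In case (a) all $p_{j,n}$ are tag-free by (8).

Suppose that $p_{1,3}$ were tag-free in case (b). Since $q_3$ is tag-free, $p_{2,3}$ would be constant on $\{X_1=X_2\ne X_3\}$, so $L_{2,1}=L_{2,2}$ by (8). Symmetry gives $L_{1,2}=L_{2,2}$, and then (15) gives $L_{1,1}=L_{2,2}$. By (5), for every $B$,

$$\mathbb E\big(G^{(2)}(B)-G^{(1)}(B)\big)^2=(L_{2,2}-L_{2,1}-L_{1,2}+L_{1,1})(B\times B)=0 .$$

Lemma 8(i), with $H_a=G^{(a)}$, now gives $G^{(a)}=G^{(1)}$ a.s. for all $a$. By Lemma 5(i), almost surely $G_t(B)=G^{(1)}(B)$ for almost every $t$. By Fubini's theorem and Lemma 5(ii), this equality holds almost surely for each $t$. So $G$ is constant, a contradiction. $\square$

## 4. Proofs of Theorem 3 and Corollary 4

**Proof of Theorem 3.** Suppose $q_n=q(n,K_n)$ for all $n$. Put $\mu_{\mathbf n}=p(\mathbf n)L_{\mathbf n}$, read as zero if $p(\mathbf n)=0$. The hypothesis and (7) give

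$$\mu_{\mathbf n,1}(\cdot\times S)=q(n,k)\mu_{\mathbf n},\qquad\sum_{j=1}^k\mu_{\mathbf n^{j+}}=(1-q(n,k))\mu_{\mathbf n}.\tag{18}$$

We claim that there are constants $c_a(n,k)$, determined by the function $q$, such that

$$\mu_{\mathbf n,a}(\cdot\times S)=c_a(n,k)\,\mu_{\mathbf n}.\tag{19}$$

The argument is an induction on the size of one class, in the manner of Hansen and Pitman (2000, Lemma 5). For $a=1$ take $c_1=q$. The second identity in (18), applied to $(\mathbf n,a)$, gives

$$\mu_{\mathbf n,a+1}=(1-q(n+a,k+1))\,\mu_{\mathbf n,a}-\sum_{j=1}^k\mu_{\mathbf n^{j+},a}.$$

Integrate out the last coordinate, and use the induction hypothesis and (18). This yields (19) for $a+1$, with

$$c_{a+1}(n,k)=(1-q(n+a,k+1))\,c_a(n,k)-(1-q(n,k))\,c_a(n+1,k).$$

Taking total masses in (19) gives

$$p(\mathbf n,a)=c_a(n,k)\,p(\mathbf n).\tag{20}$$

(i) If $p$ is positive, (19) and (20) imply (9), so Theorem 1 applies. Repeated use of (20) shows that $\rho(a,b;\mathbf c)$ is free of $\mathbf c$, so $\Pi$ is Gibbs by Lemma 7. If its type is finite, case (a) amounts to tagging by the constant process $G_t=H$. If its type is $-\infty$, case (b) cannot occur, because the type is determined by $\rho(2,1)$.

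Conversely, all the sequences listed in (i) satisfy (9). For them $q_n=p(\mathbf n,1)/p(\mathbf n)=V_{n+1,k+1}/V_{n,k}$.

(ii) Suppose the $q_n$ are constants with $0<q_1<1$, and put $\theta=q_1/(1-q_1)$. For $n\ge2$ and $\mathbf n=(1,\dots,1)$, taking total masses in the second identity of (18) gives

$$n(1-q_1)q_2\cdots q_n=(1-q_n)\,q_1\cdots q_{n-1}.$$

By induction, $q_n=\theta/(n+\theta)$. The $q_n$ determine $p$, through (20) and $p(a)=\prod_{i<a}(1-q_i)$. The Blackwell–MacQueen urn has the same $q_n$, so $p$ is the Ewens EPPF. This is positive and of type $0$, and (i) gives both directions of (ii). $\square$

**Proof of Corollary 4.** The condition is clearly necessary. Conversely, suppose $L_{1,1}$ is a product measure. By (12), every $H_1(B)$ has variance zero, so $H_1$ is almost surely a fixed measure $\nu$.

For $k=1$, (10) says that $L_{a+1}=L_a$. In the notation of the proof of Lemma 8, this gives $\mathbb ED_a=0$, and hence $u(2,1)=\nu(B)\,\mathbb ED_2=0$. By (13) and (14), $D_1=0$ a.s. for every $B$. Lemma 8(i) now gives $L_{\mathbf n}=\nu^{\otimes k}$ for all $\mathbf n$, and $\nu$ is diffuse because $L_{1,1}(\Delta)=0$. So $(X_n)$ is a species sampling sequence.

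For the last assertion, Theorem 3(ii) shows that $\Pi$ is the Ewens partition and that (9) holds. The rule at $n=1$ says that, given $X_1\ne X_2$, the variable $X_2$ is independent of $X_1$ and has the base measure as its law. By the first part, $(X_n)$ is the species sampling sequence with this base measure and the Ewens partition, which is the Blackwell–MacQueen sequence. $\square$
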